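# Factor-Augmented Matrix Regression with Weak Factors and No Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak the factors of a $p\times p$ matrix time series can be when the noise is cross-sectionally dependent and may have no moments. The aim is consistent forecasting of a response from a sample of length at least of order $p$. The loadings may be sparse, but are assumed to be randomly oriented, and the loadings, factors and noise are mutually independent. Suppose the noise arises by mixing the rows and columns of a tight, stationary, temporally mixing array with fixed unknown matrices of bounded norm. We prove that any diverging factor strength then suffices, as it does under Gaussian noise. The procedure, which is not computationally efficient, fits the noise on a copy of the data in which the factors have been deliberately hidden. For independent symmetric stable innovations of index $\gamma<2$ and at most $p^2$ periods, we find the exact order of the critical strength. It is $1$ for fixed row and column mixing, $p^{2/\gamma-1}$ if this mixing varies over time, and $p^{4/\gamma-2}$ for fixed mixing without matrix structure. Under additional conditions we give polynomial-time forecasts and recover most informative rows and columns.

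**Keywords:** Factor-augmented matrix regression; Weak factors; Infinite variance; Minimax threshold; Response-guided screening

## 1 Introduction

Diffusion-index forecasts (Stock and Watson 2002) work because averaging over many series removes idiosyncratic variation and keeps common variation. Since Chamberlain and Rothschild (1983), the two have been distinguished by covariance eigenvalues: those of the common part diverge and those of the noise stay bounded. If the noise has infinite variance, this comparison is unavailable, and it is not clear what a weak factor should be compared with.

We study the question in the matrix factor model of Wang, Liu and Chen (2019), together with a predictive regression:
$$X_t=\sqrt\lambda\,RF_tC^\top+E_t,\tag{1}$$
$$y_{t+1}=\mu_t+\varepsilon_{t+1},\qquad \mu_t=\alpha^\top F_t\beta.\tag{2}$$
Here $X_t\in\mathbb R^{p_1\times p_2}$ and $F_t\in\mathbb R^{k_1\times k_2}$. The matrices $R$ and $C$ have orthonormal columns, $\alpha$ and $\beta$ are unit vectors, and $\lambda$ is the factor strength.

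Hou, Gao and Tsay (2026) analyze this model when the loadings are supported on $p_1^{\delta_1}$ rows and $p_2^{\delta_2}$ columns, so that $\lambda=p_1^{\delta_1}p_2^{\delta_2}$. For $p_1\asymp p_2\asymp T$ and $\delta_1=\delta_2=\delta$, they show that screening with the response gives consistent factor estimates when $\delta>1/2$. Their estimation theory uses more than four noise moments. Their simulations, however, include noise of the form
$$E_t=UA_tV^\top,\tag{3}$$
with Cauchy-contaminated entries in $A_t$, which they address by rank-based screening.

For general $U$ and $V$, ranks do not resolve the difficulty in (3), because one large innovation can spread to every series. If $U$ and $V$ are normalized $p\times p$ Hadamard matrices and $A_t$ has independent Cauchy entries, every entry of $E_t$ is Cauchy with scale $p$. Every Spearman correlation with the response is then $O(1/p)$, even for pervasive factors. This leads to our question: *how strong must a factor be when the noise is heavy-tailed and mixed in an unknown way?*

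For fixed $U$ and $V$, heavy tails turn out not to raise the required strength. The large entries of $A_t$ are few, and $(U,V)$ has about as many parameters as one observation has entries. The large part of the noise can therefore be fitted from a short window. The obstacle is that a model this flexible can absorb the factors as well.

We overcome it by adding enough Gaussian noise to hide the factors, fitting the noise model to this masked copy, and subtracting the fit from the original data. The fit is then almost independent of the loadings. Its error is far larger than the common component, but very little of that error lies in the loading directions.

Three strands of work are close to ours.

- Weak factors under moment conditions are studied by Bai and Ng (2023) and, with supervision, by Giglio, Xiu and Zhang (2023) and Hounyo and Li (2026).
- Robust factor analysis treats pervasive factors under elliptical laws (He et al. 2022), conditionally independent errors (Chen, Dolado and Gonzalo 2021), or more than two moments (Barigozzi, Cho and Maeng 2024).
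- Without moments, d'Orsi et al. (2023) recover low-rank signals when the observed noise entries are independent and symmetric. Anderson et al. (2015) estimate the mixing matrix of heavy-tailed independent sources.

To our knowledge, none of these results covers weak factors in (3) with unknown mixing and infinite variance.

Several of our tools are borrowed. Adding noise to limit what a fit can learn is familiar from Dwork et al. (2015) and Tian and Taylor (2018). Spectral truncation appears in Minsker (2018). That few observations can determine a Kronecker structure is known for Gaussian covariances (Drton, Kuriki and Hoff 2021). Reading mixing directions from extreme observations is standard in extreme value theory (Avella Medina, Davis and Samorodnitsky 2024).

The paper makes three contributions. All assume comparable dimensions, randomly oriented loadings, and mutually independent loadings, factors and noise.

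First, for $T\gtrsim p$, we prove that consistent forecasting is possible once $\lambda$ dominates the per-entry noise left over by a polynomial model with $O(p^2)$ parameters (Theorem 2). The noise must be stationary and temporally mixing, but it needs neither moments nor weak cross-sectional dependence. For (3) with tight innovations, this gives consistency for every $\lambda\to\infty$, and so for every $\delta>0$.

Second, for independent power-law innovations and $p\lesssim T\le p^2$, we give necessary and sufficient strengths under three forms of mixing (Theorem 3). With Cauchy tails, arbitrarily weak diverging factors are usable under (3), while pervasive factors are insufficient if the mixing has no matrix structure.

Third, since the general procedure is not computationally efficient, we give polynomial-time forecasts for longer samples (Theorems 1 and 4). For serially independent data we also show that response-guided screening recovers most informative rows and columns (Theorem 5).

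Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $N(X,x)$ counts those above $x$. The truncation of $z$ to $[-M,M]$ is $[z]_M$, and $B_t=\sqrt\lambda RF_tC^\top$.

Limits are taken as $p=\max(p_1,p_2)\to\infty$, with $p_1\asymp p_2$, fixed $k_1,k_2$, and $1\le\lambda\le2^T$. The letter $K\ge1$ denotes a fixed constant. Constants hidden in $\lesssim$ do not depend on $p$ or on tuning parameters.

## 2 Methodology

A forecast $\hat y_{t+1}$ may use $X_1,\dots,X_t$, the responses up to $y_t$, and independent random numbers. We call it *consistent* if
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E(\hat y_{t+1}-\mu_t)^2\to0 .$$
The tuning parameters are a guess $\lambda'$ of $\lambda$, a number $\nu\in(0,1]$, and positive integers $m,g,\ell,M$. Put
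$$\tau^2=\lambda'm/\ell,\qquad \kappa^2=\nu\lambda'p .$$

### 2.1 Masked Fitting of the Noise

Let $\mathcal M_m$ be a set of $m$-tuples of matrices that models the large part of the noise. For (3) with $A_t\in\mathbb R^{q\times q}$, take
$$\mathcal M_m=\{(US_1V^\top,\dots,US_mV^\top)\},\tag{4}$$
where $U\in\mathbb R^{p_1\times q}$ and $V\in\mathbb R^{p_2\times q}$ are unrestricted, and $S_1,\dots,S_m$ have at most $p^2/m$ nonzero entries in total. At each date $t\ge mg$:

1. Add $\tau$ times a fresh standard Gaussian matrix to each of $X_t,X_{t-g},\dots,X_{t-(m-1)g}$. Arrange the results in uniformly random order to form a tuple $\mathbf Y$.
2. Choose $\mathbf S\in\mathcal M_m$ minimizing $\|\mathbf Y-\mathbf S\|_F^2$ to within $\tau^2$. For measurability, take the first such element of a fixed countable dense subset.
3. Subtract from $X_t$ the component of $\mathbf S$ in the position of date $t$. Call the result $\widetilde X_t$.

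Set $\widetilde X_t=0$ for $t<mg$. The masked fit may also be skipped, in which case $\widetilde X_t=X_t$.

### 2.2 Singular-Value Clipping

Let $\Pi_\kappa$ replace each singular value $\sigma$ of a matrix by $\min(\sigma,\kappa)$. The regressor is $\widehat X_t=\Pi_\kappa(\widetilde X_t)$.

### 2.3 Sequential Regression and Tuning

Given a prior on a family of predictions in $[-M,M]$, *exponential weighting at level $M$* forecasts their weighted mean. The weight of a member is its prior weight times $\exp\{-L/(8M^2)\}$, where $L$ is its past squared error against the responses $[y_s]_M$. We use two regression rules.

**Rule I.** Apply exponential weighting to the predictions $[w\,a^\top\widehat X_tb]_M$, where $w=\nu^{-1/3}\lambda'^{-1/2}$. Under the prior, $a$ and $b$ are independent $N(0,I/p)$ vectors.

**Rule II.** Forecast $[\langle W_t,\widehat X_t\rangle]_M$. Here $W_t$ comes from online mirror descent, tuned to the nuclear-norm ball of radius $2\lambda'^{-1/2}$, on the losses $W\mapsto h_t(\langle W,\widehat X_t\rangle)$ with
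$$h_t(z)=([z]_M-[y_{t+1}]_M)^2+2([z]_M-[y_{t+1}]_M)(z-[z]_M).$$

Run the chosen rule for all $\log_2\lambda'\in\{0,\dots,T\}$, all $1/\nu,m,g,\ell\in\{1,\dots,T\}$, and all $M\le T^{1/4}$. The final forecast combines these runs by exponential weighting at level $T^{1/4}$ with a uniform prior. It needs no knowledge of $\lambda$ or of the noise law.

## 3 Theoretical Results

**Assumption 1 (Orientation of the loadings).** $R$, $C$, $\{F_t\}$ and $\{E_t\}$ are mutually independent, and
$$\mathbb E RR^\top\preceq (K/p)I,\qquad \mathbb E CC^\top\preceq (K/p)I .$$

**Assumption 2 (Factors and response).** $\mathbb EF_t=0$ and $\mathbb E\|F_t\|_F^4+\mathbb E\varepsilon_{t+1}^4\le K$. For a fixed sequence $\varrho(j)\downarrow0$,
$$\|\operatorname{Cov}(\operatorname{vec}F_s,\operatorname{vec}F_t)\|_F\le\varrho(|t-s|).$$
The error $\varepsilon_{t+1}$ has mean zero given $R$, $C$ and $(F_s,E_s,\varepsilon_s)_{s\le t}$.

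**Remark 1.** Take any deterministic loadings, however sparse, and give their rows a random order and independent random signs. Then $\mathbb ERR^\top=(k_1/p_1)I$, and likewise for $C$. Some such condition is needed when the noise may be strongly dependent. Otherwise the noise could be $\sqrt\lambda RF_t'C^\top$, with $F_t'$ an independent copy of $F_t$.

### 3.1 Forecasting without Noise Moments

The first result compares $\lambda$ with the bulk of the noise spectrum, and places no restriction on its largest singular values:
$$\frac1{Tp}\sum_{t=1}^T\mathbb E\,N\big(E_t,\sqrt{\nu\lambda p}\big)\to0\quad\text{for every fixed }\nu>0.\tag{C1}$$

**Theorem 1 (Clipping).** *Suppose Assumptions 1–2 and (C1) hold, and the masked fit is skipped.*

*(I) If $T\gtrsim p$, the forecast based on Rule I is consistent.*

*(II) If $T\gtrsim p\log p$, the forecast based on Rule II is consistent and runs in polynomial time.*

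Heavy tails also inflate the bulk of the spectrum. The masked fit removes this effect under the following condition. Let $\beta_E(g)$ be the total variation distance between the joint law of $((E_s)_{s\le0},E_g)$ and the product of its two marginals.

**Assumption 3 (Compressible noise).**

1. $\{E_t\}$ is strictly stationary, and $\beta_E(g)\to0$ for some sequence $g=o(T)$.
2. For each fixed $m$ and all large $p$, $\mathcal M_m$ is a union of at most $e^{Kp^2}$ images of polynomial maps of degree at most $K$ in at most $Kp^2$ real variables. The constant $K$ does not depend on $m$.
3. For each fixed $m$, a tuple $\mathbf E$ of $m$ independent copies of $E_1$ satisfies
$$\inf_{\mathbf S\in\mathcal M_m}\|\mathbf E-\mathbf S\|_F^2=o_p(\lambda p^2).$$

**Theorem 2 (Masked fitting).** *Suppose Assumptions 1–3 hold and $T\gtrsim p$. Then the forecast based on the masked fit and Rule I is consistent.*

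**Corollary 1 (Arbitrary tails).** *Suppose Assumptions 1–2 hold and $T\gtrsim p$. Let the noise follow (3), where $U$ and $V$ are deterministic and unknown, $\|U\|,\|V\|\le K$, and $A_t\in\mathbb R^{q\times q}$ with known $q\asymp p$. Suppose $\{A_t\}$ satisfies Assumption 3(1) and*
$$\lim_{x\to\infty}\ \sup_{p,i,j}\Pr(|A_{t,ij}|>x)=0 .$$
*Then the forecast of Theorem 2 with the model (4) is consistent whenever $\lambda\to\infty$.*

**Remark 2.**

(i) The entries of $A_t$ may be asymmetric and arbitrarily dependent on one another. The matrices $U$ and $V$ need not be invertible or identifiable.

(ii) Assumption 3(2) also accommodates a fixed number of terms of the form (3), together with a fixed number of arbitrarily strong nuisance factors with unstructured loadings.

(iii) Our assumptions and those of Hou, Gao and Tsay (2026) are not nested. They allow deterministic loadings and some dependence between factors and noise.

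### 3.2 Exact Thresholds under Power-Law Tails

**Assumption 4 (Tail index).** The variables $A_{t,ij}$ are independent copies of a fixed symmetric variable $a$ whose density has finite Fisher information. For some $\gamma\in(0,2)$,
$$K^{-1}x^{-\gamma}\le\Pr(|a|>x)\le Kx^{-\gamma}\quad(x\ge1),\qquad |\mathbb Ee^{\mathrm isa}|\le e^{-|s|^\gamma/K}\quad(s\in\mathbb R).$$

Symmetric stable laws satisfy this assumption. So does a normal law with any fixed positive proportion of Cauchy contamination, with $\gamma=1$.

Let $p_1=p_2=p$ and $A_t\in\mathbb R^{2p\times2p}$. Consider the three noise classes below. All mixing matrices are deterministic, unknown, and of operator norm at most one.

| Class | Noise | Critical strength $\lambda_*$ | Condition for $\gamma=1$, $\lambda=p^{2\delta}$ |
|---|---|---|---|
| (a) | $E_t=UA_tV^\top$ | $1$ | $\delta>0$ |
| (b) | $E_t=U_tA_tV_t^\top$ | $p^{2/\gamma-1}$ | $\delta>1/2$ |
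| (c) | $\operatorname{vec}E_t=L\operatorname{vec}A_t$ | $p^{4/\gamma-2}$ | $\delta>1$ |

**Theorem 3 (Necessary and sufficient strength).** *Suppose Assumptions 1, 2 and 4 hold and $p\lesssim T\le p^2$. In each class the following assertions hold.*

*(I) If $\lambda/\lambda_*\to\infty$, there is a forecast that is consistent uniformly over the mixing matrices.*

*(II) Let $k_1=k_2=1$, and let all $F_t$ and $\varepsilon_t$ be standard normal, independent of each other and of everything else. If $\lambda=O(\lambda_*)$, then the supremum of $\mathcal R_T$ over the mixing matrices is bounded away from zero for every forecast, even one that knows the loadings.*

Pervasive factors have $\delta=1$, so they fail the condition in class (c) with Cauchy tails. The lower bounds in (b) and (c) use the fact that there are more innovations than series.

### 3.3 Polynomial-Time Forecasting and Support Recovery

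In classes (b) and (c), the proof of Theorem 3 verifies (C1). Their thresholds are therefore attained in polynomial time when $T\gtrsim p\log p$. For Cauchy-type tails, fixed well-conditioned mixing can also be handled efficiently, with far fewer periods than series.

**Theorem 4 (Efficient forecasting).** *Suppose Assumptions 1, 2 and 4 hold with $\gamma=1$. Let the noise follow (3) with all matrices $p\times p$, where $U$ and $V$ are deterministic, unknown, and have singular values in $[K^{-1},K]$. Suppose $T\ge p^c$ for a known $c>3/2$. Then there is a polynomial-time forecast that is consistent whenever $\lambda\to\infty$.*

Screening rests on the matrix $\Gamma=\sqrt\lambda\,R\,\mathbb E(\mu_tF_t)\,C^\top$ of covariances between the response and the common components. Let $\widehat\Gamma$ be a best rank-$k_1$ approximation to $T^{-1}\sum_ty_{t+1}\widehat X_t$.

**Theorem 5 (Response-guided screening).** *Suppose Assumptions 1–3 hold and $T/(p\log p)\to\infty$. Let the triples $(F_t,E_t,\varepsilon_{t+1})$ be i.i.d. and independent of $(R,C)$, with $F_t$ uniformly sub-Gaussian. For a suitable deterministic sequence of tuning parameters, the following assertions hold.*

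*(I) $\|\widehat\Gamma-\Gamma\|_F=o_p(\sqrt\lambda)$.*

*(II) Suppose $R$ and $C$ have $s_1$ and $s_2$ nonzero rows, $s_1s_2\asymp\lambda$, and $|\Gamma_{ij}|\ge K^{-1}$ on the informative block. Then the $s_1$ rows of $\widehat\Gamma$ with largest norm include all but $o_p(s_1)$ informative rows. The same holds for columns.*

The lower bound on $|\Gamma_{ij}|$ is the signal condition in Assumption 10 of Hou, Gao and Tsay (2026).

## 4 Conclusion

For randomly oriented loadings, a factor only has to dominate the noise that remains after a fit with as many parameters as there are series. Fixed row and column mixing meets this parameter count. It therefore keeps the Gaussian threshold under any tight innovation law, whereas time-varying or unstructured mixing of power-law innovations does not.

The results concern consistency and do not give optimal rates. Support recovery is approximate, not exact. We have not shown that Corollary 1 can be attained in polynomial time in general, or that deterministic loadings can be allowed when the innovations are independent.

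# Supplementary Material: Proofs

Throughout, $\lambda'$ is the power of two with $\lambda\le\lambda'<2\lambda$. Put $u=R\alpha$, $v=C\beta$ and
$$\xi_t=\lambda^{-1/2}u^\top\widehat X_tv-\mu_t .$$
The vectors $u$ and $v$ have unit length, and $u^\top B_tv=\sqrt\lambda\,\mu_t$. We write $d_{\rm TV}$ for total variation distance.

## S.1 Technical Lemmas

The first lemma applies the packing argument of Dudley (1978) to polynomial images; compare Zhang and Kileel (2023). It matters here that the bound has no logarithmic factor.

**Lemma 1.** *Suppose Assumption 3(2) holds. For a fixed tuple $\mathbf S^*$ and a standard Gaussian tuple $\mathbf Z$, let*
$$\omega=\sup_{\mathbf S\in\mathcal M_m,\ \mathbf S\ne\mathbf S^*}\frac{|\langle\mathbf Z,\mathbf S-\mathbf S^*\rangle|}{\|\mathbf S-\mathbf S^*\|_F}.$$
*Then $\mathbb E\omega^2\lesssim p^2$.*

*Proof.* Let $D=\lceil Kp^2\rceil$. By Warren (1968, Theorem 3), $r\ge D$ polynomials of degree at most $K$ in $D$ variables realize at most $(4eKr/D)^D$ sign vectors in $\{-1,1\}^r$.

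Take $J$ unit vectors of the form $(\mathbf S-\mathbf S^*)/\|\mathbf S-\mathbf S^*\|_F$ at mutual distance at least $\eta\in(0,1]$. Suppose $x=D^{-1}\log J\ge1$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $r=\lceil7\eta^{-1}\log J\rceil$ hyperplanes give the $J$ vectors distinct sign vectors with no zero entry.

On each of the at most $e^D$ images, these are signs of polynomials in the parameters. Hence $J\le e^D(4eKr/D)^D$, which gives $x\le1+\log(32eKx/\eta)$. It follows that $\log J\lesssim D\log(e/\eta)$, and this also holds when $x<1$.

Dudley's entropy integral now gives $\mathbb E\omega\lesssim\sqrt D$. Since $\omega$ is 1-Lipschitz in $\mathbf Z$, its variance is at most one. ∎

**Lemma 2.** *Suppose Assumptions 1–3 hold. Fix $m,\ell,\nu$ and take $g$ from Assumption 3. For $t\ge mg$, write $\widetilde X_t=B_t+\widetilde E_t$. Let $E_t^\circ$ be the output of Section 2.1 applied to $\{E_s\}$ in place of $\{X_s\}$. Then $E_t^\circ$ is independent of $(R,C)$, and uniformly in $t$:*

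*(a) $d_{\rm TV}\{(R,C,\widetilde E_t),(R,C,E_t^\circ)\}\le\Delta(\ell,m)$, where $\Delta(\ell,m)$ does not depend on $p$ and tends to zero as $m\to\infty$ for fixed $\ell$;*

*(b) $\limsup_p\ p^{-1}\mathbb EN(E_t^\circ,\kappa/2)\lesssim(\nu\ell)^{-1}$.*

*Proof.* Independence follows from Assumption 1.

(a) Stack the $m$ factors of the window in a vector $f$. Let $O=I_m\otimes C\otimes R$, which has orthonormal columns, and let $\theta=\lambda/\tau^2\le\ell/m$. The masked window is the noise window plus $\tau(\mathbf Z+\sqrt\theta\,Of)$.

Condition on $(R,C)$, the noise and the random order, all of which are independent of $f$. Then $\widetilde E_t$ is a fixed function of $\mathbf Z+\sqrt\theta\,Of$, and $E_t^\circ$ is the same function of $\mathbf Z$. The component of $\mathbf Z$ orthogonal to the range of $O$ is common to both. It therefore suffices to bound $d_{\rm TV}(z+\sqrt\theta f,z)$ for a standard normal $z\in\mathbb R^{mk_1k_2}$.

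Let $\Omega=\{\|f\|^2\le Hm\}$, so that $\Pr(\Omega^c)\lesssim1/H$. Define
$$\Lambda(z)=\mathbb E_f\big[1_\Omega\exp\{\sqrt\theta\langle f,z\rangle-\theta\|f\|^2/2\}\big].$$
The likelihood ratio is $\Lambda$ plus a nonnegative term of mean $\Pr(\Omega^c)$. So the distance is at most $\Pr(\Omega^c)+(\operatorname{Var}\Lambda)^{1/2}$. With $f'$ an independent copy of $f$,
$$\operatorname{Var}\Lambda=\mathbb E\big[1_\Omega1_{\Omega'}(e^{\theta\langle f,f'\rangle}-1)\big]\le e^{\ell H}\frac\ell m\,\|\operatorname{Cov}f\|_F\le\ell e^{\ell H}\Big\{\frac2m\sum_{j=0}^{m-1}\varrho(j)^2\Big\}^{1/2}.$$
Here we used $\mathbb E\langle f,f'\rangle^2=\|\operatorname{Cov}f\|_F^2$. Let $m\to\infty$ and then $H\to\infty$.

(b) We have $N(\cdot,\cdot)\le p$. At a cost of $m\beta_E(g)=o(1)$, we may therefore take the noise matrices in the window to be independent.

Let $\mathbf E$ and $\mathbf Z$ be the reordered noise and mask. Choose $\mathbf S^*\in\mathcal M_m$, depending only on $\mathbf E$, so that $d=\|\mathbf E-\mathbf S^*\|_F$ satisfies $d^2=o_p(\lambda p^2)$. The fit $\mathbf S$ to $\mathbf E+\tau\mathbf Z$ obeys
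$$\|\mathbf S-\mathbf S^*\|_F^2\le2\langle\mathbf E-\mathbf S^*+\tau\mathbf Z,\mathbf S-\mathbf S^*\rangle+\tau^2\le2(d+\tau\omega)\|\mathbf S-\mathbf S^*\|_F+\tau^2 .$$
Thus $\|\mathbf E-\mathbf S\|_F\le3d+\tau(2\omega+1)$.

By exchangeability, the position of date $t$ is uniform and independent of $(\mathbf E,\mathbf Z)$. Hence
$$\mathbb E\big(\|E_t^\circ\|_F^2\mid\mathbf E,\mathbf Z\big)=m^{-1}\|\mathbf E-\mathbf S\|_F^2\lesssim d^2+\lambda(\omega^2+1)/\ell .$$
Now use $p^{-1}N(E_t^\circ,\kappa/2)\le\min\{1,4\|E_t^\circ\|_F^2/(\nu\lambda p^2)\}$, conditional Jensen's inequality and Lemma 1. ∎

**Lemma 3.** *Suppose Assumptions 1–2 hold, $\widehat X_t=\Pi_\kappa(B_t+\widetilde E_t)$, and $E_t^\circ$ is any random matrix independent of $(R,C)$. Put $D_t=\widehat X_t-\Pi_\kappa(\widetilde E_t)-B_t$ and*
$$e_t^2=\nu+(\nu p)^{-1}+d_{\rm TV}\{(R,C,\widetilde E_t),(R,C,E_t^\circ)\}+p^{-1}\mathbb EN(E_t^\circ,\kappa/2).$$
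*Then*
$$\mathbb E\{(1+|\mu_t|)\|D_t\|_F\}\lesssim\sqrt\lambda\,e_t,\qquad \mathbb E\min(1,|\xi_t|)\lesssim e_t .$$
*If $\widetilde E_t=E_t^\circ$, then also $\mathbb E|\xi_t|\lesssim e_t$.*

*Proof.* The map $\Pi_\kappa$ is the Euclidean projection onto the convex set $\{X:\|X\|\le\kappa\}$. So both $\Pi_\kappa$ and $\Psi(X)=X-\Pi_\kappa(X)$ are 1-Lipschitz in Frobenius norm. Since $D_t=\Psi(\widetilde E_t)-\Psi(\widetilde E_t+B_t)$, we always have $\|D_t\|_F\le\|B_t\|_F$.

Let $P$ and $Q$ project onto the left and right singular spaces of $\widetilde E_t$ with singular values above $\kappa/2$. Put $B'=(I-P)B_t(I-Q)$. If $\|B_t\|\le\kappa/2$, then $\widetilde E_t+B'$ is block diagonal with respect to these spaces, and its second block has norm at most $\kappa$. In that case $\Psi(\widetilde E_t+B')=\Psi(\widetilde E_t)$, so $\|D_t\|_F\le\|B_t-B'\|_F$. In all cases,
$$\lambda^{-1/2}\|D_t\|_F\le\|F_t\|_F\big(\|PR\|_F+\|QC\|_F+1\{\|F_t\|_F>\sqrt{\nu p}/2\}\big).$$

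The quantity $\|PR\|_F^2+\|QC\|_F^2$ is at most $k_1+k_2$. With $E_t^\circ$ in place of $\widetilde E_t$, its mean is at most $2Kp^{-1}\mathbb EN(E_t^\circ,\kappa/2)$ by Assumption 1. Its actual mean is therefore $\lesssim e_t^2$. The indicator has mean $\lesssim(\nu p)^{-1}$. The Cauchy–Schwarz inequality gives the first claim.

Finally, $\xi_t=\lambda^{-1/2}u^\top\{\Pi_\kappa(\widetilde E_t)+D_t\}v$, and Assumption 1 gives
$$\mathbb E\{u^\top\Pi_\kappa(E_t^\circ)v\}^2\le(K/p)^2\,p\kappa^2\lesssim\nu\lambda .$$
This proves the last claim. The claim on $\min(1,|\xi_t|)$ follows after adding the total variation distance. ∎

**Lemma 4.** *Suppose Assumption 2 holds and $\|\widehat X_t\|\le\kappa$. Suppose $\widehat X_t$ is a function of the conditioning variables in Assumption 2 and of independent random numbers. For given tuning parameters:*

*(a) Rule I has*
$$\mathcal R_T\lesssim M^{-2}+M^2\Big\{\frac1T\sum_t\mathbb E\min(1,|\xi_t|)+\nu^{1/6}+\nu^{1/3}\frac pT\Big\}.$$

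*(b) Rule II has*
$$\mathcal R_T\lesssim M^{-2}+M\Big\{\frac1T\sum_t\mathbb E|\xi_t|+\sqrt{\frac{\nu p\log p}{T}}\Big\}.$$

*(c) The risk of the final forecast exceeds that of any of its runs by at most $O(T^{-1/2}\log T)$.*

*Proof.* Assumption 2 gives $\mathbb E(\hat y_{t+1}-y_{t+1})^2=\mathbb E(\hat y_{t+1}-\mu_t)^2+\mathbb E\varepsilon_{t+1}^2$. If $|\hat y_{t+1}|\le M$, truncating $y_{t+1}$ changes the squared error by at most $5y_{t+1}^21\{|y_{t+1}|>M\}$. Hence
$$\mathbb E(\hat y_{t+1}-[y_{t+1}]_M)^2=\mathbb E(\hat y_{t+1}-\mu_t)^2+\mathbb E\varepsilon_{t+1}^2+O(M^{-2}).\tag{S.1}$$

Squared loss on $[-M,M]$ is $1/(8M^2)$-exp-concave. So on every sample path and for every distribution $\rho$, exponential weighting with prior $\pi$ has total loss at most the $\rho$-average of the members' total losses plus $8M^2\mathrm{KL}(\rho\|\pi)$ (Cesa-Bianchi and Lugosi 2006, Section 3.3). There are $O(T^6)$ runs, so this and (S.1) prove (c).

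(a) We use a Gaussian shift of the prior, as in Langford and Shawe-Taylor (2002). Define $\zeta$ by $w\zeta^2=\lambda^{-1/2}$, so that $\zeta^2\le2\nu^{1/3}$. Let $\rho$ be the prior shifted to have mean $(\zeta u,\zeta v)$. Then $\mathrm{KL}(\rho\|\pi)=\zeta^2p$.

Under $\rho$, the variable $z=w\,a^\top\widehat X_tb$ has mean $\mu_t+\xi_t$. Its variance is at most $w^2\kappa^2(2\zeta^2+1)/p\lesssim\nu^{1/3}$. Also
$$([z]_M-[y_{t+1}]_M)^2\le\varepsilon_{t+1}^2+8M^2\min(1,|z-\mu_t|).$$
Combining these facts with (S.1) proves (a).

(b) The function $h_t$ has derivative $2([z]_M-[y_{t+1}]_M)$. It is convex and $4M$-Lipschitz, and it dominates $([z]_M-[y_{t+1}]_M)^2$.

For convex losses whose gradients have operator norm at most $G$, mirror descent with a Schatten-norm regularizer has regret $O(rG\sqrt{T\log p})$ against the nuclear-norm ball of radius $r$ (Kakade, Shalev-Shwartz and Tewari 2012). It takes one singular value decomposition per period. Here $r=2\lambda'^{-1/2}$ and $G=4M\kappa$, so $rG=8M\sqrt{\nu p}$.

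The ball contains $\lambda^{-1/2}uv^\top$, whose loss is
$$h_t(\mu_t+\xi_t)\le\varepsilon_{t+1}^2+4M(|\mu_t|-M)_++4M|\xi_t| .$$
The middle term has mean $O(M^{-2})$. Now apply (S.1). ∎

**Lemma 5.** *Let $\mathbf a\in\mathbb R^n$ have independent entries with the law in Assumption 4.*

*(a) For $x>0$, $\mathbb E\min(a^2,x^2)\lesssim x^{2-\gamma}$ and $\Pr(\|\mathbf a\|>x)\lesssim nx^{-\gamma}$. For $b\in\mathbb R^n$, $\Pr(|b^\top\mathbf a|>x)\lesssim x^{-\gamma}\sum_i|b_i|^\gamma$.*

*(b) For large $n$, every orthogonal projection $P$ of rank at least $n/2$ satisfies $\mathbb E\|P\mathbf a\|^{-2}\lesssim n^{-2/\gamma}$.*

*Proof.* (a) The first bound follows by integrating the tail. The second follows from $\min(\|\mathbf a\|^2,x^2)\le\sum_i\min(a_i^2,x^2)$. For the third, apply a union bound to the summands exceeding $x$ in modulus. The remaining summands are centered by symmetry, so Chebyshev's inequality applies.

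(b) Let $z$ be an independent standard normal vector, and write $|x|_r=(n^{-1}\sum_i|x_i|^r)^{1/r}$. For $s>0$,
$$\mathbb Ee^{-s^2\|P\mathbf a\|^2/2}=\mathbb Ee^{\mathrm is\langle\mathbf a,Pz\rangle}\le\mathbb E\exp\{-ns^\gamma|Pz|_\gamma^\gamma/K\}.$$
Multiplying by $s$ and integrating over $(0,\infty)$ gives $\mathbb E\|P\mathbf a\|^{-2}\lesssim n^{-2/\gamma}\,\mathbb E|Pz|_\gamma^{-2}$.

By Hölder's inequality, $|x|_2\le|x|_\gamma^\vartheta|x|_4^{1-\vartheta}$ for some $\vartheta=\vartheta(\gamma)\in(0,1)$. Each fixed positive moment of $|Pz|_4$ is bounded. Each fixed negative moment of $|Pz|_2$ is bounded for large $n$, because $n|Pz|_2^2$ is chi-squared with at least $n/2$ degrees of freedom. The Cauchy–Schwarz inequality gives $\mathbb E|Pz|_\gamma^{-2}\lesssim1$. ∎

## S.2 Consistency

**Proof of Theorem 1.** Apply Lemma 3 with $\widetilde E_t=E_t^\circ=E_t$. For fixed $\nu$, (C1) gives $T^{-1}\sum_te_t^2\to\nu$. In either case of the theorem, Lemma 4 then shows that the final forecast satisfies
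$$\limsup_p\mathcal R_T\lesssim M^{-2}+M^2\nu^{1/6}$$
for all fixed integers $M$ and $1/\nu$. The left side does not depend on them. Let $\nu\to0$ and then $M\to\infty$.

Rule II uses polynomially many singular value decompositions in total. ∎

**Proof of Theorem 2.** Fix $M,\nu,\ell,m$ and take $g$ from Assumption 3. The dates $t<mg$ form a vanishing fraction of the sample. Lemmas 2–4 give
$$\limsup_p\mathcal R_T\lesssim M^{-2}+M^2\Big[\nu^{1/6}+\{\Delta(\ell,m)+(\nu\ell)^{-1}\}^{1/2}\Big].$$
Let $m\to\infty$, $\ell\to\infty$, $\nu\to0$ and $M\to\infty$, in this order. ∎

**Proof of Corollary 1.** Assumption 3(1) passes from $A_t$ to $E_t$.

For a given support of size $\lfloor p^2/m\rfloor$, the model (4) is a cubic map in $O(p^2)$ variables. The logarithm of the number of supports is at most $(p^2/m)\log(em^2q^2/p^2)$, which is $\lesssim p^2$ uniformly in $m$. This verifies Assumption 3(2).

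Among $m$ independent copies of $A_1$, tightness shows that $o_p(p^2)$ entries exceed $\lambda^{1/4}$ in modulus. With probability tending to one there are at most $p^2/m$ of them, and we place them in $S_1,\dots,S_m$. The remaining noise has squared norm at most $K^4mq^2\sqrt\lambda=o(\lambda p^2)$. This verifies Assumption 3(3). ∎

## S.3 Exact Thresholds

**Proof of Theorem 3(I).** It suffices to prove consistency along every sequence of mixing matrices. Class (a) is covered by Corollary 1. For the other two classes we verify (C1).

In class (b), split the entries of $A_t$ at level $Hp^{1/\gamma}$. The expected number of large entries, and hence the expected rank of their contribution, is $\lesssim pH^{-\gamma}$. By Lemma 5(a), the rest has expected squared Frobenius norm $\lesssim H^{2-\gamma}p^2\lambda_*$. Therefore
$$p^{-1}\mathbb EN\big(E_t,\sqrt{\nu\lambda p}\big)\lesssim H^{-\gamma}+H^{2-\gamma}\lambda_*/(\nu\lambda).$$
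Let $p\to\infty$ and then $H\to\infty$.

In class (c), $p^{-1}N(E_t,\sqrt{\nu\lambda p})\le\min\{1,\|A_t\|_F^2/(\nu\lambda p^2)\}$. Lemma 5(a) gives $\|A_t\|_F^2=O_p(p^2\lambda_*)$, and (C1) follows. ∎

**Proof of Theorem 3(II).** We may take $\mu_t=F_t$. At date $t$, reveal $u$, $v$ and all factors, noise and responses from earlier dates. This can only lower the Bayes risk.

*Class (a).* Take $U=V=[I_p,0]$. If $\mathcal I$ is the Fisher information of $a$, the information in $X_t$ about $F_t$ is $\lambda\mathcal I$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the inverse of the sum of the prior and data informations. This is $(1+\lambda\mathcal I)^{-1}$.

*Class (b).* Take $V_t=[I_p,0]$ and $U_t=G_t/(4\sqrt p)$, where the $G_t$ are independent $p\times2p$ standard Gaussian matrices. Reveal also the matrix $\bar A$ of the first $p$ columns of $A_t$.

The rows of $E_t$ are then independent $N(0,\bar A^\top\bar A/(16p))$ vectors. The posterior variance of $F_t$ is therefore $(1+J)^{-1}$, where
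$$J=16p\lambda\,v^\top(\bar A^\top\bar A)^{-1}v .$$
The $j$th diagonal entry of $(\bar A^\top\bar A)^{-1}$ is the inverse squared distance from column $j$ to the span of the other $p-1$ columns. Its mean is $\lesssim p^{-2/\gamma}$ by Lemma 5(b). The off-diagonal entries have mean zero, by symmetry under changing the sign of a column. Thus $\mathbb EJ\lesssim\lambda/\lambda_*$.

*Class (c).* Take $L=G/(4p)$, where $G$ is a $p^2\times4p^2$ standard Gaussian matrix. Reveal also $A_1,\dots,A_t$. Let $d_t$ be the distance from $\operatorname{vec}A_t$ to the span of $\operatorname{vec}A_1,\dots,\operatorname{vec}A_{t-1}$.

The past determines $L$ only on that span. So $\operatorname{vec}E_t$ is conditionally Gaussian, with known mean and covariance $d_t^2I/(16p^2)$. The posterior variance of $F_t$ is $(1+J)^{-1}$ with $J=16p^2\lambda d_t^{-2}$. Since $t\le p^2$, Lemma 5(b) with $n=4p^2$ gives $\mathbb EJ\lesssim\lambda/\lambda_*$.

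In (b) and (c), Jensen's inequality bounds the Bayes risk below by $(1+\mathbb EJ)^{-1}\gtrsim1$. It remains to handle the event that some mixing matrix has norm above one. By Gaussian concentration, it has probability at most $Te^{-p}$.

Given any forecast, apply the Bayes bound to its truncation at $p$. The exceptional event contributes $O(p^2Te^{-p})=o(1)$. On its complement, use
$$([\hat y_{t+1}]_p-F_t)^2\le2(\hat y_{t+1}-F_t)^2+2(|F_t|-p)_+^2 .$$
Hence the supremum of $\mathcal R_T$ is at least half the Bayes bound, less $o(1)$. ∎

## S.4 Efficient Forecasting and Screening

**Proof of Theorem 4.** Fix $\epsilon\in(0,1/12)$ with $3/2+5\epsilon<c$. We aggregate the runs of Theorem 1(II) with the runs constructed below.

When $\lambda>p^{1+\epsilon}$, the calculation for class (b) gives (C1), so the first group of runs suffices. Passing to subsequences, we may assume $\lambda\le p^{1+\epsilon}$. Put
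$$n=\lceil p^{3/2+5\epsilon}\rceil,\qquad x_0=p^{2+2\epsilon},\qquad x_1=p^{5/2+4\epsilon},\qquad x_2=x_1p^{-\epsilon/2}.$$

*The algorithm.* For $t\le n$, form $Y_t=X_t+p^{3/2}Z_t$ with standard Gaussian $Z_t$. Select the dates with $\sigma_1(Y_t)\ge x_1$ and $\sigma_2(Y_t)\le x_0$.

From their leading left singular vectors, keep a maximal family with mutual distances, up to sign, of at least $p^{-1/2}$. Use these as the columns of $\widehat U$. Form $\widehat V$ in the same way from the right singular vectors. If either is not an invertible $p\times p$ matrix, replace both by $I$.

With $x=\lambda'^{3/4}$ and entrywise truncation, define
$$\Phi(X)=\widehat U\,[\widehat U^{-1}X\widehat V^{-\top}]_x\,\widehat V^\top .$$
Run Rule II with $\widehat X_t=\Pi_\kappa(\Phi(X_t))$ for $t>n$, and $\widehat X_t=0$ for $t\le n$.

*Step 1: the mask hides the factors.* We have
$$p^{-3}\sum_{t\le n}\mathbb E\|B_t\|_F^2\lesssim p^{6\epsilon-1/2}\to0 .$$
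Replacing $Y_t$ by $E_t+p^{3/2}Z_t$ therefore changes the joint law of the data and $(\widehat U,\widehat V)$ by $o(1)$ in total variation. For fixed $M$ this changes the risk by $o(1)$, so we make the replacement.

*Step 2: the selected dates reveal $U$ and $V$.* With probability tending to one, the following hold for the dates $t\le n$.

1. Every mask has $p^{3/2}\|Z_t\|\le3p^2$.
2. In every $A_t$, the entries of modulus at most $x_2$ have Frobenius norm at most $x_1p^{-\epsilon/4}$. Indeed, their squares divided by $x_2^2$ lie in $[0,1]$ and have total mean $o(1)$. By Chernoff's bound, their sum exceeds $p^{\epsilon/2}$ with probability $O(\exp(-p^{\epsilon/2}))$.
3. For every entry of modulus above $x_2$, the rest of its row and column has norm at most $x_0$. By Lemma 5(a), the failure probability is $\lesssim np^2x_2^{-1}\cdot px_0^{-1}\lesssim p^{-\epsilon/2}$.
4. For each row and each column, there is a date at which it contains an entry of modulus above $2K^2x_1$, while all other entries have Frobenius norm at most $p^{2+\epsilon}$. At one date this has probability $\gtrsim p/x_1$, and $np/x_1\ge p^\epsilon$.

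Call this event $\mathcal G$. On $\mathcal G$, a selected date has $\sigma_1(A_t)\gtrsim x_1$ and $\sigma_2(A_t)\lesssim x_0$. By item 2, some entry $a=A_{t,ij}$ has $|a|>x_2$.

By item 3, $A_t$ is within $2x_0$ in operator norm of a matrix with two diagonal blocks, the entry $a$ and its complementary submatrix. Since $\sigma_2(A_t)\lesssim x_0=o(|a|)$, that submatrix has norm $O(x_0)$.

Writing $U_i$ and $V_j$ for columns, we obtain $|a|\gtrsim x_1$ and $\|Y_t-aU_iV_j^\top\|\lesssim x_0$. The leading singular vectors of $Y_t$ are thus within $O(x_0/x_1)=O(p^{-1/2-2\epsilon})$ of $\pm U_i/\|U_i\|$ and $\pm V_j/\|V_j\|$.

The dates in item 4 are selected, so every $i$ and every $j$ occurs. Distinct normalized columns of $U$ are separated by a constant, up to sign. Hence exactly one vector is kept for each $i$, and likewise for each $j$.

It follows that $\widehat U$ is within $o(1)$ in Frobenius norm of $U$ with its columns normalized, signed and permuted. So $\widehat U$ and $\widehat U^{-1}$ have bounded norms. Also $\widehat U^{-1}U$ is a scaled permutation matrix with bounded entries plus a matrix of Frobenius norm $o(1)$. The average $\ell_1$ norm of its rows is therefore $O(1)$. The same statements hold for $\widehat V$.

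*Step 3: truncation keeps the signal.* Condition on the noise and masks of the first $n$ dates, within $\mathcal G$. For $t>n$, put $A'=\widehat U^{-1}E_t\widehat V^{-\top}$ and $B'=\widehat U^{-1}B_t\widehat V^{-\top}$. Lemma 5(a) and the row bounds give
$$\sum_{i,j}\Pr(|A'_{ij}|>z)\lesssim p^2/z\qquad(z>0).$$
Thus $E_t^\circ=\Phi(E_t)$ is independent of $(R,C)$ and has $\mathbb E\|E_t^\circ\|_F^2\lesssim p^2x=o(\lambda p^2)$.

Next,
$$\big|[A'_{ij}+B'_{ij}]_x-[A'_{ij}]_x-B'_{ij}\big|\le|B'_{ij}|\big(1\{|A'_{ij}|>x/2\}+1\{\|B'\|_F>x/2\}\big).$$
The matrices $A'$ and $B'$ are independent. Assumptions 1–2 give $\mathbb EB_{ij}'^2\lesssim\lambda/p^2$ and $\mathbb E\|B'\|_F^4\lesssim\lambda^2$. Therefore
$$\mathbb E\|\Phi(X_t)-E_t^\circ-B_t\|_F^2\lesssim\lambda/x+\lambda^2/x^2=o(\lambda).$$
Since $\Pi_\kappa$ is 1-Lipschitz, Lemma 3 gives $\mathbb E|\xi_t|\lesssim\sqrt\nu+o(1)$, uniformly on $\mathcal G$.

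Off $\mathcal G$, we may set $\widehat X_t=0$ in the analysis, which changes the risk by $o(1)$ and makes $\xi_t=-\mu_t$. As $n=o(T)$, Lemma 4 gives $\limsup_p\mathcal R_T\lesssim M^{-2}+M\sqrt\nu$. Let $\nu\to0$ and then $M\to\infty$. ∎

**Proof of Theorem 5.** Take $g=1$ and fix $\nu,\ell,m$, with $m/\ell^2$ sufficiently large. The first $m$ dates are negligible.

*Sampling error.* Given $(R,C)$, the matrices $y_{t+1}\widehat X_t$ are independent within each residue class modulo $m$. For independent matrices $W_i$ of size at most $p\times p$, symmetrization and the Rademacher series bound (Tropp 2015, Theorem 4.1.1) give
$$\mathbb E\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|\lesssim\Big(\log p\sum_i\mathbb E\|W_i\|^2\Big)^{1/2}.$$
So $T^{-1}\sum_ty_{t+1}\widehat X_t$ is within $O_p(\kappa\sqrt{m\log p/T})=o_p(\sqrt\lambda)$, in operator norm, of
$$\mathbb E(\mu_t\widehat X_t\mid R,C)=\Gamma+\mathbb E(\mu_tD_t\mid R,C)+\mathbb E\{\mu_t\Pi_\kappa(\widetilde E_t)\mid R,C\}.\tag{S.2}$$
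By Lemma 3, the second term has expected norm $\lesssim\sqrt\lambda\,e_t$.

*The third term.* Use $f$, $O$ and $\theta$ from Lemma 2, and condition on the noise and the random order. An entry of $\Pi_\kappa(\widetilde E_t)$ has the form $\psi(\mathbf Z+\sqrt\theta\,Of)$ for a bounded function $\psi$ that does not depend on $O$. For fixed $O$, a change of measure gives
$$\mathbb E\{\mu_t\psi(\mathbf Z+\sqrt\theta\,Of)\}=\mathbb E\{h(O^\top\mathbf Z)\psi(\mathbf Z)\},\qquad h(z)=\mathbb E_f\big[\mu_te^{\sqrt\theta\langle f,z\rangle-\theta\|f\|^2/2}\big].$$
We have $\mathbb Eh=\mathbb E\mu_t=0$. The factors are independent and sub-Gaussian, and $\theta^2m\le\ell^2/m$, so
$$\mathbb Eh^2=\mathbb E\big(\mu_t\mu_t'e^{\theta\langle f,f'\rangle}\big)\lesssim\big(\mathbb Ee^{2\theta\langle f,f'\rangle}\big)^{1/2}\le e^{O(\theta^2m)}\lesssim1 .$$
The square of $\mathbb E\{h(O^\top\mathbf Z)\psi(\mathbf Z)\}$ is therefore $\lesssim\operatorname{Var}\,\mathbb E\{\psi(\mathbf Z)\mid O^\top\mathbf Z\}$.

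Let $\psi_k$ be the Hermite coefficient tensors of $\psi$, normalized so that $\mathbb E\psi(\mathbf Z)^2=\sum_k\|\psi_k\|_F^2$. The last variance equals $\sum_{k\ge1}\|(O^\top)^{\otimes k}\psi_k\|_F^2$.

Assumption 1 gives $\mathbb EOO^\top\preceq(K/p)^2I$. Apply this in one tensor mode and $\|O\|=1$ in the others. The average of the variance over $O$ is then at most $(K/p)^2\,\mathbb E\psi(\mathbf Z)^2$. Summing over entries and using Jensen's inequality, the third term of (S.2) has expected squared Frobenius norm $\lesssim p^{-2}\cdot p\kappa^2\lesssim\nu\lambda$.

*Conclusion.* By Lemma 2, both bounds become arbitrarily small relative to $\sqrt\lambda$ as $p\to\infty$, $m\to\infty$, $\ell\to\infty$ and $\nu\to0$ in turn. A diagonal choice of tuning parameters gives
$$\Big\|T^{-1}\sum_ty_{t+1}\widehat X_t-\Gamma\Big\|=o_p(\sqrt\lambda).$$
Since $\Gamma$ has rank at most $k_1$, the error $\|\widehat\Gamma-\Gamma\|_F$ is at most $2\sqrt{2k_1}$ times this norm. This proves (I).

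For (II), pair each missed informative row with a selected uninformative row. In $\Gamma$, the former has norm at least $\sqrt{s_2}/K$ and the latter is zero. Each pair thus contributes at least $s_2/(2K^2)$ to $\|\widehat\Gamma-\Gamma\|_F^2=o_p(s_1s_2)$. There are therefore $o_p(s_1)$ pairs. The argument for columns is the same. ∎
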